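# First-order methods for relatively strongly convex problems with a separate prox function for each functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known $O(1/\varepsilon)$ estimates for relatively strongly convex and relatively Lipschitz-continuous problems with functional constraints require one prox function that suits all the functionals. We study the case in which each of $m$ functionals has its own prox function. For minimizing their maximum, we show that the deterministic complexity is $\Theta\left(\frac{M^2\ln(m+1)}{\mu\varepsilon}\right)$ for small $\varepsilon$, where one oracle call returns the values and subgradients of all the functionals at a point. We also find the optimal rate when the constants differ between functionals. The upper bound is attained by a method that reweights the prox functions during its run, and it extends to convex programming. The lower bound holds already for quadratic prox functions that are known in advance. For switching schemes, which compute one subgradient per iteration, the complexity is instead $\Theta\left(\frac{mM^2}{\mu\varepsilon}\right)$. With a common prox function, neither complexity depends on $m$.

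**Keywords:** relatively strongly convex functional, relatively Lipschitz-continuous functional, minimax problem, functional constraints, switching scheme, lower complexity bound

## 1. Introduction

Relative versions of smoothness, strong convexity and Lipschitz continuity allow the geometry of a first-order method to be fitted to the functional being minimized [Bauschke, Bolte, Teboulle, 2017; Lu, Freund, Nesterov, 2018; Lu, 2019]. Let $V$ be the Bregman divergence of a convex prox function $d$ on a convex set $Q$. A functional $f$ is relatively $\mu$-strongly convex and relatively $M$-Lipschitz-continuous if, for all $x,y\in Q$,

$$f(y)\geqslant f(x)+\langle\nabla f(x),y-x\rangle+\mu V(y,x),\tag{1}$$

$$\langle\nabla f(x),x-y\rangle\leqslant M\sqrt{2V(y,x)}.\tag{2}$$

Mirror descent minimizes such a functional to accuracy $\varepsilon$ in $O(M^2/(\mu\varepsilon))$ iterations [Lu, 2019]. Section 6 of [Savchuk et al., 2022] states the same estimate for problems with a functional constraint. It assumes that the objective and the constraint satisfy (1) and (2) with the *same* $V$.

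This assumption is restrictive, because (1) bounds $V$ from above and (2) bounds it from below. Adding two prox functions preserves (2) but may destroy (1). For example, each of the functionals $u^2$ and $v^2$ on the square $[-1,1]^2$ has a suitable prox function, but they have no common one. Indeed, (1) for $u^2$ forces $V$ to vanish along the direction of $v$, and then (2) fails for $v^2$. We therefore ask whether the dimension-free rate $O(1/\varepsilon)$ survives when every functional has its own prox function, and how it then depends on the number $m$ of functionals.

The closest results known to us use a single geometry. This is the case for the relative versions [Titov et al., 2020; Savchuk et al., 2022; Savchuk et al., 2023] of the switching scheme of [Polyak, 1967], although the last of these lets $\mu$ vary between functionals. In [Zoll, Grimmer, 2025] the components may have different degrees of smoothness and convexity, all measured in one norm. General tools that need no common geometry lose in other ways. Lagrangian relaxation with multiplicative weights takes of order $\varepsilon^{-2}$ iterations, and the online Newton step introduces the dimension (see [Hazan, 2006] for both). Cutting-plane methods for the multipliers are intended for a small number of constraints [Xu, 2020].

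Our proofs use several known ideas. Lemma 1 is the follow-the-leader estimate [Hazan, Agarwal, Kale, 2007; Zhou et al., 2020], written for several prox functions. Linearly growing averaging weights are used as in [Lacoste-Julien, Schmidt, Bach, 2012]. Exponential weights for constraints are classical [Plotkin, Shmoys, Tardos, 1995], and a quadratic regularizer weighted by dual variables appears in [Sherman, 2017]. The lower bounds build on the resisting oracle of [Nemirovsky, Yudin, 1983], and one step uses a potential in the style of [Erdős, Selfridge, 1973]. The main new ingredients are the weight rule (7) and the multiphase construction in Appendix C.

Section 2 fixes the setting. Sections 3 and 4 give methods for minimax and convex programming problems. Section 5 contains the matching lower bound, and Section 6 treats switching schemes. The proofs are in the appendices.

The main results are the following.

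- We give a method that minimizes the maximum of $m$ functionals with error at most $\frac{2M^2\ln(2em)}{\mu(N+1)}$ after $N$ iterations, for arbitrary prox functions.
- We obtain an $O(1/N)$ rate for convex programming, with logarithmic dependence on $m$ and on the Lagrange multipliers.
- We prove that no deterministic method avoids the factor $\ln m$, and we find the optimal minimax rate for arbitrary constants $M_i,\mu_i$.
- We show that for methods with one subgradient per iteration, the optimal number of iterations is linear in $m$.

## 2. Definitions and notation

Let $Q$ be a compact convex set in a finite-dimensional space. We consider the minimax problem

$$F_*=\min_{x\in Q}F(x),\qquad F(x)=\max_{1\leqslant i\leqslant m}f_i(x),\tag{3}$$

and the convex programming problem, assumed feasible,

$$f_*=\min\{f_0(x):\ x\in Q,\ f_i(x)\leqslant0,\ i=1,\dots,m\}.\tag{4}$$

In either case $x_*$ denotes a solution.

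Each functional $f_i$ is convex and continuous. It comes with a convex, continuously differentiable prox function $d_i$, which need not be strictly convex. Put

$$V_i(y,x)=d_i(y)-d_i(x)-\langle\nabla d_i(x),y-x\rangle.$$

Throughout the paper, $f_i$ and the subgradients $\nabla f_i$ returned by the oracle satisfy (1) and (2) with $V_i$ and constants $\mu_i,M_i>0$. No relation between different $d_i$ is assumed. We write

$$\kappa_i=\frac{M_i^2}{\mu_i},\qquad \kappa=\max_{1\leqslant i\leqslant m}\kappa_i.$$

Multiplying $d_i$ by $s>0$ replaces $(M_i,\mu_i)$ by $(M_i/\sqrt s,\mu_i/s)$ and leaves $\kappa_i$ unchanged. Multiplying $f_i$ by $a>0$ multiplies $\kappa_i$ by $a$.

A method knows $Q$, the prox functions and the constants. Its queries and its output lie in $Q$. One call of the *full oracle* at $x$ returns $f_i(x)$ and $\nabla f_i(x)$ for all $i$. Only oracle calls are counted.

All our algorithms use the lower models

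$$l_{i,t}(x)=f_i(x_t)+\langle\nabla f_i(x_t),x-x_t\rangle+\mu_iV_i(x,x_t)\leqslant f_i(x).\tag{5}$$

They start from any $x_1\in Q$, choose weights $w_{i,t}\geqslant0$ after the call at $x_t$, and set

$$x_{t+1}\in\operatorname*{Argmin}_{x\in Q}\Psi_t(x),\qquad \Psi_t=\sum_{s=1}^t\sum_i\frac{w_{i,s}}{\kappa_i}\,l_{i,s}.\tag{6}$$

Thus a step minimizes a linear function plus a nonnegative combination of the $d_i$. We use the notation

$$W_{i,t}=\sum_{s=1}^tw_{i,s},\qquad W_{i,0}=0,\qquad \widehat x_N=\frac{2}{N(N+1)}\sum_{t=1}^Nt\,x_t.$$

## 3. A method for relatively strongly convex minimax problems

Fix numbers $\pi_i>0$ with $\sum_{i=1}^m\pi_i\leqslant1$. For given levels $c_1,\dots,c_t$, define the weights by

$$B_{i,t}=\frac1t\sum_{s=1}^ts\,\frac{f_i(x_s)-c_s}{\kappa_i},\qquad W_{i,t}=\max\left\{W_{i,t-1},\ \pi_i\,t(t+1)\,e^{B_{i,t}}\right\},\qquad w_{i,t}=W_{i,t}-W_{i,t-1}.\tag{7}$$

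Here the exponential prescribes the *accumulated* weight $W_{i,t}$, which determines the coefficient of $d_i$ in (6). A functional receives new weight only when this exponential expression exceeds all its previous values.

**Algorithm 1.** Method with reweighted prox functions for problem (3)

**Require:** $x_1\in Q$, $N$, $\pi_1,\dots,\pi_m$.

For $t=1,\dots,N$:

1. Call the full oracle at $x_t$.
2. Find $c_t\in\mathbb R$ for which the weights (7) satisfy $\displaystyle\sum_{i=1}^m\frac{w_{i,t}}{\kappa_i}=\frac{2e\,t}{\kappa}$.
3. Compute $x_{t+1}$ by (6).

**Ensure:** $\widehat x_N$.

The sum in item 2 is continuous and nonincreasing in $c_t$. It tends to $+\infty$ as $c_t\to-\infty$ and to $0$ as $c_t\to+\infty$. Hence this scalar equation has a solution, and solving it requires no oracle calls.

**Theorem 1.** *For every $N\geqslant1$ and every $i$, the output of Algorithm 1 satisfies*

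$$f_i(\widehat x_N)-F_*\leqslant\frac{2}{N+1}\left(\kappa+\kappa_i\ln\frac2{\pi_i}\right).\tag{8}$$

*In particular, for $\pi_i=1/m$,*

$$F(\widehat x_N)-F_*\leqslant\frac{2\kappa\ln(2em)}{N+1}.\tag{9}$$

Theorem 1 is proved in Appendix A.

**Remark 1.** The constants $M_i$ can be found adaptively, because the proof uses (2) only for $(x,y)=(x_t,x_{t+1})$, where it can be checked. Take a trial value $\kappa'$, initially $\varepsilon$, and put $M_i=\sqrt{\kappa'\mu_i}$, $\pi_i=1/m$. Run $\lceil2\kappa'\ln(2em)/\varepsilon\rceil$ iterations, and start again with $2\kappa'$ if a check fails. No check fails once $\kappa'\geqslant\kappa$. An $\varepsilon$-solution is therefore obtained in $O((1+\kappa/\varepsilon)\ln(2em))$ iterations in total.

**Remark 2.** As an example, consider a support vector machine that minimizes the worst loss over $m$ groups of data. Let $\Sigma_i$ be the second moment matrix of the features in group $i$, with $\sum_i\Sigma_i$ nonsingular. Put $d_i(x)=\frac12x^\top\Sigma_ix$, and let $f_i$ be the mean hinge loss of the group plus $\lambda d_i$, where $0<\lambda\leqslant\frac12$. Since $F(0)=1$, we may take $Q=\{x:\ \lambda d_i(x)\leqslant1\ \forall i\}$. Then $\mu_i=\lambda$, and the Cauchy–Schwarz inequality gives $M_i=1+\sqrt{2\lambda}\leqslant2$. After $N$ iterations the error is at most $8\ln(2em)/(\lambda(N+1))$, however different the matrices $\Sigma_i$ are.

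## 4. A method for relatively strongly convex programming problems

For problem (4) the level of the constraints is known, so no scalar equation is needed.

**Algorithm 2.** Method with reweighted prox functions for problem (4)

**Require:** $x_1\in Q$, $N$.

For $t=1,\dots,N$:

1. Call the full oracle at $x_t$.
2. Set $w_{0,t}=2t$. For $i\geqslant1$, define $w_{i,t}$ by (7) with $\pi_i=1/m$ and all $c_s=0$.
3. Compute $x_{t+1}$ by (6), summing over $i=0,\dots,m$.

**Ensure:** $\widehat x_N$.

**Theorem 2.** *For every $N\geqslant1$, the output of Algorithm 2 satisfies*

$$f_0(\widehat x_N)-f_*\leqslant\frac{8\kappa_0}{N+1},\qquad f_i(\widehat x_N)\leqslant\frac{2\kappa_i\ln\big(m(N+8)\big)}{N+1},\quad i=1,\dots,m.\tag{10}$$

*Suppose in addition that $f_0+\sum_{i\geqslant1}\lambda_if_i\geqslant f_*$ on $Q$ for some $\lambda_i\geqslant0$, as is the case under Slater's condition. Put $\Lambda=\sum_{i\geqslant1}\lambda_i\kappa_i/\kappa_0$. Then*

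$$f_i(\widehat x_N)\leqslant\frac{4\kappa_i\ln\big(m(2\Lambda+3)\big)}{N+1},\quad i=1,\dots,m.\tag{11}$$

Theorem 2 is proved in Appendix B. The algorithm does not use $\Lambda$, and the estimate for the objective does not depend on the constraints.

## 5. Optimality of the logarithmic factor

With a common prox function and common constants, $F$ itself satisfies (1) and (2), so $m$ does not enter the complexity. The next result shows that the logarithm in (9) is a real cost of having different prox functions.

Order the functionals so that $\kappa_1\geqslant\dots\geqslant\kappa_m$, and put

$$\Gamma=\max_{1\leqslant i\leqslant m}\kappa_i\ln(i+1).$$

**Theorem 3.** *Let $m$ and the constants $M_i,\mu_i>0$ be given.*

*(a) For every $N\geqslant1$, Algorithm 1 with $\pi_i=\frac1{i(i+1)}$ gives*

$$F(\widehat x_N)-F_*\leqslant\frac{9\,\Gamma}{N+1}.$$

*(b) Let $N+1\geqslant(1+\log_8m)^3$. There exist a set $Q$, of dimension polynomial in $m$ and $N$, and convex quadratic prox functions $d_1,\dots,d_m$ with the following property. For every deterministic method making at most $N$ calls of the full oracle, there are functionals with the given constants for which its output $\widehat x$ satisfies*

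$$F(\widehat x)-F_*\geqslant\frac{\Gamma}{1100\,(N+1)}.$$

Theorem 3 is proved in Appendix C.

The difficulty in part (b) is that each functional alone can be minimized in $O(\kappa/\varepsilon)$ calls, while every call gives information about all of them. Our construction has about $\log_8m$ phases, each of length of order $\kappa/\varepsilon$. After each phase only one eighth of the active functionals continue to receive new affine pieces. At a comparison point, shared variables make all but $O(\kappa/\varepsilon)$ pieces of each functional negative, at a small cost in its prox function.

**Remark 3.** The proof gives $F(\widehat x)\geqslant0$ and $F_*\leqslant-\Delta$, where $\Delta$ is the bound in (b). Take $f_0=d_0=0$ and the constraints $f_i+\Delta/2\leqslant0$. Then Slater's condition holds, we may take $\Lambda=0$, and $\widehat x$ violates some constraint by at least $\Delta/2$. So the factor $\ln m$ in (11) is also necessary.

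## 6. Switching schemes with separate prox functions

A *one-subgradient method* receives all the values $f_i(x_t)$ at each iteration, and then obtains the subgradient of one functional of its choice. Schemes with productive and nonproductive steps are of this type. They can be adapted to separate prox functions by giving each functional its own step counter.

**Algorithm 3.** Switching scheme with separate counters for problem (4)

**Require:** $\varepsilon>0$, $x_1\in Q$. Set $n_0=\dots=n_m=0$.

For $t=1,2,\dots$:

1. If $f_i(x_t)>\varepsilon$ for some $i\geqslant1$, let $i_t$ be any such index (nonproductive step). Otherwise let $i_t=0$ (productive step).
2. Increase $n_{i_t}$ by one. Set $w_{i_t,t}=2n_{i_t}$ and $w_{i,t}=0$ for $i\ne i_t$.
3. Compute $x_{t+1}$ by (6). Stop if $\sum_in_i^2/\kappa_i\geqslant2t/\varepsilon$.

**Ensure:** the productive point with the smallest value of $f_0$.

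For problem (3), omit the index $0$, take $i_t\in\operatorname{Argmax}_if_i(x_t)$, and return the queried point with the smallest value of $F$.

**Theorem 4.** *Algorithm 3 stops after at most $\left\lceil\frac2\varepsilon\sum_i\kappa_i\right\rceil$ iterations, where the sum runs over all the functionals of the problem. For problem (4), its output $\widehat x$ is well defined and satisfies $f_0(\widehat x)-f_*\leqslant\varepsilon$ and $f_i(\widehat x)\leqslant\varepsilon$ for $i\geqslant1$. For problem (3), it satisfies $F(\widehat x)-F_*\leqslant\varepsilon$.*

Theorem 4 is proved in Appendix D. For one constraint it extends the estimate $O(M^2/(\mu\varepsilon))$ of [Savchuk et al., 2022, Theorem 6] to two unrelated prox functions, without restarts or Slater's condition. For many constraints, the sum cannot be avoided.

**Theorem 5.** *Let $M_i,\mu_i,\varepsilon>0$ be given, and let $N<\sum_{i=1}^m\lfloor\kappa_i/(9\varepsilon)\rfloor$. There exist a set $Q$ and convex quadratic prox functions such that every deterministic one-subgradient method with $N$ iterations has error at least $\varepsilon$ on some problem (3) with the given constants.*

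Theorem 5 is proved in Appendix E.

**Remark 4.** For equal constants, Algorithm 1 uses $O(\kappa\ln(m+1)/\varepsilon)$ iterations, against $\Theta(m\kappa/\varepsilon)$ for the best one-subgradient method. The gain is in the number of iterations. The bound on the total number of subgradients is larger for Algorithm 1, by a factor of order $\ln(m+1)$.

## 7. Conclusions

The rate $O(1/N)$ for relatively strongly convex and relatively Lipschitz-continuous problems does not require a common prox function. For the minimax problem with the full oracle, the optimal deterministic error is of order $\max_i\kappa_i\ln(i+1)/N$ once $N+1\geqslant(1+\log_8m)^3$. With one subgradient per iteration, the complexities of the individual functionals add up.

These results concern oracle calls in high dimension, and the cost of the auxiliary problem (6) depends on $Q$ and the prox functions. We have not determined whether randomization can reduce the factor $\ln m$, or whether the dependence on $\Lambda$ in (11) is necessary.

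## Appendix A. The proof of Theorem 1

We need two lemmas. The first holds for any choice of weights.

**Lemma 1.** *Let the points $x_t$ be generated by (6) with arbitrary weights $w_{i,t}\geqslant0$. Then, with the convention $0/0=0$, every $x\in Q$ satisfies*

$$\sum_{t=1}^N\sum_i\left(w_{i,t}\,\frac{f_i(x_t)-f_i(x)}{\kappa_i}-\frac{w_{i,t}^2}{2W_{i,t}}\right)\leqslant0.\tag{12}$$

*Proof.* Put $\Psi_0=0$. Fix $t$ and let $\sigma_i=\frac{\mu_i}{M_i}\sqrt{2V_i(x_{t+1},x_t)}$, so that $\mu_iV_i(x_{t+1},x_t)/\kappa_i=\sigma_i^2/2$.

The function $\Psi_{t-1}$ differs from $\sum_iW_{i,t-1}\mu_id_i/\kappa_i$ by an affine function, and $x_t$ minimizes it on $Q$. The optimality condition gives

$$\Psi_{t-1}(x_{t+1})\geqslant\Psi_{t-1}(x_t)+\sum_iW_{i,t-1}\frac{\sigma_i^2}2.$$

By (2), we have $l_{i,t}(x_{t+1})/\kappa_i\geqslant f_i(x_t)/\kappa_i-\sigma_i+\sigma_i^2/2$. Therefore

$$\Psi_t(x_{t+1})-\Psi_{t-1}(x_t)\geqslant\sum_i\left(w_{i,t}\frac{f_i(x_t)}{\kappa_i}-w_{i,t}\sigma_i+W_{i,t}\frac{\sigma_i^2}2\right)\geqslant\sum_i\left(w_{i,t}\frac{f_i(x_t)}{\kappa_i}-\frac{w_{i,t}^2}{2W_{i,t}}\right).$$

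Sum over $t$. By (5) and (6), $\Psi_N(x_{N+1})\leqslant\Psi_N(x)\leqslant\sum_{t,i}w_{i,t}f_i(x)/\kappa_i$, which gives (12). □

The second lemma is the property of rule (7) on which the method rests.

**Lemma 2.** *Let $h_1,\dots,h_N$ be arbitrary real numbers and let $\pi>0$. Put*

$$B_t=\frac1t\sum_{s=1}^tsh_s,\qquad U_t=\pi t(t+1)e^{B_t},\qquad W_t=\max\{W_{t-1},U_t\},\qquad w_t=W_t-W_{t-1},$$

*with $W_0=0$. Then*

$$\sum_{t=1}^N\left(w_th_t-\frac{w_t^2}{2W_t}\right)\geqslant\pi N\left(e^{B_N}-2e\right).\tag{13}$$

*Proof.* We show that for every $t$,

$$w_th_t-\frac{w_t^2}{2W_t}-\frac{w_t}t\geqslant-2e\pi.\tag{14}$$

This is clear if $w_t=0$. Otherwise $W_t=U_t$. Put $\alpha=w_t/W_t$. We claim that

$$(t+1)\alpha\leqslant2+th_t-B_t.\tag{15}$$

For $t=1$ this is an equality, since $\alpha=1$ and $B_1=h_1$. For $t\geqslant2$, the inequalities $W_{t-1}\geqslant U_{t-1}$ and $e^a\geqslant1+a$ give

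$$\alpha\leqslant1-\frac{t-1}{t+1}\,e^{B_{t-1}-B_t}\leqslant\frac{2+(t-1)(B_t-B_{t-1})}{t+1}.$$

Since $tB_t-(t-1)B_{t-1}=th_t$, this is (15).

By (15), the left-hand side of (14) equals

$$U_t\,\alpha\left(h_t-\frac\alpha2-\frac1t\right)\geqslant\frac{U_t}t\left(\frac{t+2}2\alpha^2-(3-B_t)\alpha\right)\geqslant-\frac{U_t\,(3-B_t)_+^2}{2t(t+2)}\geqslant-\frac\pi2e^{B_t}(3-B_t)_+^2,$$

where $a_+=\max\{a,0\}$. The function $e^B(3-B)_+^2$ has maximum $4e$, attained at $B=1$. This proves (14).

It remains to sum (14) and use $\sum_tw_t/t\geqslant W_N/N\geqslant U_N/N\geqslant\pi Ne^{B_N}$. □

We now prove the theorem. Put

$$h_{i,t}=\frac{f_i(x_t)-c_t}{\kappa_i},\qquad \widehat c=\frac2{N(N+1)}\sum_{t=1}^Ntc_t.$$

Apply (12) with $x=x_*$, using $f_i(x_t)-f_i(x_*)\geqslant\kappa_ih_{i,t}+c_t-F_*$. Item 2 of Algorithm 1 gives

$$\sum_{t=1}^N\frac{2et}\kappa(c_t-F_*)+\sum_{i=1}^m\sum_{t=1}^N\left(w_{i,t}h_{i,t}-\frac{w_{i,t}^2}{2W_{i,t}}\right)\leqslant0.$$

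Apply Lemma 2 for each $i$, divide by $N$, and use $\sum_i\pi_i\leqslant1$:

$$\frac e\kappa(N+1)(\widehat c-F_*)+\sum_{i=1}^m\pi_ie^{B_{i,N}}\leqslant2e.$$

Keeping one term of the sum and using $\kappa\geqslant\kappa_i$, we obtain

$$(N+1)(\widehat c-F_*)\leqslant2\kappa-\kappa_i\pi_ie^{B_{i,N}-1}.$$

Convexity of $f_i$ gives $(N+1)(f_i(\widehat x_N)-\widehat c)\leqslant2\kappa_iB_{i,N}$. Adding the last two inequalities, we get

$$(N+1)(f_i(\widehat x_N)-F_*)\leqslant2\kappa+\kappa_i\max_{B\in\mathbb R}\left(2B-\pi_ie^{B-1}\right)=2\kappa+2\kappa_i\ln\frac2{\pi_i}.$$

This is (8), and (9) follows. □

## Appendix B. The proof of Theorem 2

Apply (12) with $x=x_*$. We have $W_{0,t}=t(t+1)$, so $w_{0,t}^2/(2W_{0,t})\leqslant2$. By convexity, the terms with $i=0$ sum to at least

$$N(N+1)\frac{f_0(\widehat x_N)-f_*}{\kappa_0}-2N.$$

For $i\geqslant1$, use $f_i(x_*)\leqslant0$ and Lemma 2 with $h_t=f_i(x_t)/\kappa_i$. Convexity also gives

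$$B_{i,N}\geqslant b_i:=\frac{(N+1)f_i(\widehat x_N)}{2\kappa_i}.$$

After division by $N$, we obtain

$$(N+1)\frac{f_0(\widehat x_N)-f_*}{\kappa_0}+\frac1m\sum_{i=1}^me^{b_i}\leqslant2+2e<8.\tag{16}$$

This proves the first inequality in (10).

Let $b=\max_ib_i$. By (1) and (2),

$$f_*-f_0(\widehat x_N)\leqslant M_0\sqrt{2V_0(\widehat x_N,x_*)}-\mu_0V_0(\widehat x_N,x_*)\leqslant\frac{\kappa_0}2.$$

So (16) gives $e^b\leqslant m\left(8+\frac{N+1}2\right)\leqslant m(N+8)$, which completes the proof of (10).

If the multipliers exist, then

$$(N+1)\frac{f_*-f_0(\widehat x_N)}{\kappa_0}\leqslant\frac{N+1}{\kappa_0}\sum_{i=1}^m\lambda_if_i(\widehat x_N)\leqslant2\Lambda b.$$

Put $\xi=e^{b/2}$ and note that $b\leqslant\xi$. Now (16) gives $\xi^2\leqslant8m+2m\Lambda\xi$. Hence $\xi\leqslant2m\Lambda+\sqrt{8m}\leqslant m(2\Lambda+3)$, which is (11). □

## Appendix C. The proof of Theorem 3

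Part (a) follows from (8), because $\kappa\leqslant\Gamma/\ln2$, $\ln(2i(i+1))\leqslant3\ln(i+1)$ and $2(1/\ln2+3)<9$.

Part (b) will follow by rescaling the next statement.

**Lemma 3.** *Let $r\geqslant0$ and $n\geqslant(r+1)^2$ be integers, and put $T=(r+1)n$. There exist $Q$ and $8^r$ convex quadratic prox functions with the following property. For every deterministic method making at most $T-1$ calls of the full oracle, there are functionals with $M_i=2$ and $\mu_i=1/(16n)$ such that $F(\widehat x)\geqslant0$ and $F_*\leqslant-1/4$.*

*Proof.* We may assume that the method makes exactly $T-1$ calls. We treat its output as a last query $x_T$, and call the processing of $x_t$ round $t$.

**Step 1. The set and the prox functions.** Index the functionals by the words $i\in J=\{1,\dots,8\}^r$. Write $i|q$ for the prefix of $i$ of length $q$, $|v|$ for the length of a word $v$, and $\varnothing$ for the empty word. Put

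$$\eta=\frac1{8T},\qquad K=9(r+1)T^2.$$

A point $x$ consists of blocks $y^1,\dots,y^K\in\mathbb R^J$ and blocks $z^i\in\mathbb R^{2T}$, $i\in J$. Let $y^k[v]$ be the sum of the entries of $y^k$ whose indices begin with $v$. Define the seminorms and prox functions

$$\|x\|_i^2=\|z^i\|_2^2+\sum_{k=1}^K\sum_{q=0}^r\big(y^k[i|q]\big)^2,\qquad d_i(x)=\frac12\|x\|_i^2,$$

and the compact convex set

$$Q=\Big\{x:\ y^k\geqslant0\ \ \forall k,\quad\sum_ky^k[\varnothing]\leqslant r+1,\quad\|x\|_i^2\leqslant4n\ \ \forall i\Big\}.$$

These objects do not depend on the method.

**Step 2. The functionals.** Split the rounds into phases $j=0,\dots,r$, each of $n$ rounds. The oracle builds a word $\omega\in J$ letter by letter, so that $\omega|j$ is fixed when phase $j$ begins. The rule for choosing the letters is given in Step 4. An index $i$ is *active* in phase $j$ if $i|j=\omega|j$. In phase $0$ all indices are active.

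At the start of phase $j$, choose a block number $k_j\notin\{k_0,\dots,k_{j-1}\}$ such that

$$y_t^{k_j}[\varnothing]\leqslant\eta\quad\text{for all earlier queries }x_t.\tag{17}$$

Each earlier query excludes at most $(r+1)/\eta=8(r+1)T$ blocks. Since $K>8(r+1)T^2+r$, such a number exists.

For an active index $i$, define the linear functions

$$\varphi^j_{i,q}(x)=2^{j-q}\,y^{k_j}[\varnothing]-y^{k_j}[i|q]\quad(j<q\leqslant r),\qquad\varphi^j_{i,r+1}(x)=0.$$

In round $t$ of phase $j$, the oracle does the following for every active $i$.

- It takes the *smallest* $q=q(i,t)\in\{j+1,\dots,r+1\}$ that maximizes $\varphi^j_{i,q}(x_t)$.
- It chooses a unit vector $u_{i,t}\in\mathbb R^{2T}$ orthogonal to $z^i_1,\dots,z^i_t$ and to $u_{i,1},\dots,u_{i,t-1}$.
- It creates the affine piece

$$p_{i,t}(x)=(T-t)\eta+\varphi^j_{i,q(i,t)}(x)-\langle u_{i,t},z^i\rangle.$$

The final functionals are

$$f_i(x)=\max_tp_{i,t}(x)+\frac{\|x\|_i^2}{32n},\tag{18}$$

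where the maximum runs over the rounds in which $i$ is active. The subgradient is computed from the earliest maximal piece.

Condition (1) holds with $\mu_i=1/(16n)$. By the Cauchy–Schwarz inequality, each piece is Lipschitz with respect to $\|\cdot\|_i$ with constant $\sqrt{1/4+1+1}=3/2$. On $Q$, the gradient of the quadratic term adds at most $2\sqrt n/(16n)\leqslant1/8$ to this constant. So (2) holds with $M_i=2$.

**Step 3. Consistency of the answers.** In round $t$ the oracle answers according to (18), using the pieces created so far. We check that these are also the answers for the final functionals.

An index that is no longer active receives no further pieces. If $i$ is active in round $t$ of phase $j$, then

$$p_{i,t}(x_t)=(T-t)\eta+\max_q\varphi^j_{i,q}(x_t)\geqslant(T-t)\eta.\tag{19}$$

Consider a piece $p_{i,s}$ with $s>t$. We have $\langle u_{i,s},z^i_t\rangle=0$. If $s$ belongs to the same phase, then $p_{i,s}(x_t)\leqslant p_{i,t}(x_t)-\eta$. If it belongs to a later phase, then (17) gives

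$$p_{i,s}(x_t)\leqslant(T-s)\eta+\frac\eta2<(T-t)\eta.$$

Thus later pieces are strictly below the maximum at $x_t$, and they affect neither the value nor the subgradient there.

The index $\omega$ is active in every round, so (19) gives $F(x_T)\geqslant0$.

**Step 4. The choice of $\omega$.** Call a word $v$ with $j<|v|\leqslant r$ *heavy* in round $t$ of phase $j$ if

$$y_t^{k_j}[v]>2^{j-|v|-1}\,y_t^{k_j}[\varnothing].$$

The entries of $y_t^{k_j}$ are nonnegative, so at most $2^{b+1}$ words of length $j+b$ are heavy in one round. Let $H(v)$ be the number of rounds so far in which $v$ was heavy, and put

$$P_j=\sum_{v\text{ properly extends }\omega|j}4^{\,j-|v|}H(v).$$

We maintain the inequality $P_j\leqslant2n$ at the start of phase $j$. Initially $P_0=0$. One round increases $P_j$ by at most $\sum_{b\geqslant1}2^{b+1}4^{-b}=2$, so $P_j\leqslant4n$ at the end of the phase.

If $j<r$, split the sum $P_j$ into eight parts according to letter number $j+1$ of $v$. As the next letter of $\omega$, choose one whose part is at most $n/2$. This part equals $\frac14\big(H(\omega|(j+1))+P_{j+1}\big)$. Hence

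$$H(\omega|(j+1))+P_{j+1}\leqslant2n,$$

and the required inequality holds for the next phase.

A word of length $j+1$ is never heavy after phase $j$, and the empty word is never heavy. At the end of the process we therefore have

$$H(\omega|L)\leqslant2n,\qquad L=0,\dots,r.\tag{20}$$

**Step 5. A point with a small value of $F$.** Fix $i$, and let $L$ be the length of the longest common prefix of $i$ and $\omega$. Then $i$ is active exactly in phases $0,\dots,L$. Call a round $t$ of these phases *costly* for $i$ if $q(i,t)>L$.

Let $t$ be a costly round of a phase $j<L$. Since $q(i,t)$ is the smallest maximizer,

$$2^{j-L}y_t^{k_j}[\varnothing]-y_t^{k_j}[\omega|L]=\varphi^j_{i,L}(x_t)<\varphi^j_{i,q(i,t)}(x_t)\leqslant2^{j-L-1}y_t^{k_j}[\varnothing].$$

So $\omega|L$ is heavy in this round. By (20), there are at most $2n$ such rounds. Adding the $n$ rounds of phase $L$, we see that at most $3n$ rounds are costly for $i$.

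Define a point $\bar x$ as follows. Each of the blocks $\bar y^{k_0},\dots,\bar y^{k_r}$ is the coordinate vector with index $\omega$, and the other $y$-blocks are zero. For each $i$, put

$$\bar z^i=\sum_{t\text{ costly for }i}u_{i,t}.$$

Then $\sum_k\bar y^k[\varnothing]=r+1$ and $\|\bar x\|_i^2\leqslant3n+(r+1)^2\leqslant4n$. Hence $\bar x\in Q$.

Consider a piece $p_{i,t}$ created in phase $j$.

- If $t$ is costly for $i$, then $\varphi^j_{i,q(i,t)}(\bar x)\leqslant\frac12$ and $\langle u_{i,t},\bar z^i\rangle=1$.
- Otherwise $i|q(i,t)$ is a prefix of $\omega$, so $\varphi^j_{i,q(i,t)}(\bar x)\leqslant\frac12-1$ and $\langle u_{i,t},\bar z^i\rangle=0$.

In both cases $p_{i,t}(\bar x)\leqslant\frac18-\frac12$. The quadratic term in (18) is at most $\frac18$ on $Q$. Therefore $F(\bar x)\leqslant-\frac14$. □

We now prove part (b). Let the maximum defining $\Gamma$ be attained at the index $\nu$. Put

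$$r=\lfloor\log_8\nu\rfloor,\qquad n=\left\lceil\frac{N+1}{r+1}\right\rceil.$$

The assumption on $N$ gives $(r+1)^2\leqslant n\leqslant2(N+1)/(r+1)$. Also $N\leqslant T-1$, so Lemma 3 applies. Its functionals have $M^2/\mu=64n$.

Multiply these functionals by $a=\kappa_\nu/(64n)$, and use them as $f_1,\dots,f_{8^r}$. Rescale each $d_i$ so that the strong convexity constant becomes the prescribed $\mu_i$. The Lipschitz constant is then $\sqrt{\kappa_\nu\mu_i}$, which is at most $M_i$ because $i\leqslant8^r\leqslant\nu$. For the remaining indices take $d_i=0$ and $f_i=-a$.

We obtain $F(\widehat x)\geqslant0$ and $F_*\leqslant-a/4$. Since $8^{r+1}\geqslant\nu+1$,

$$\frac a4=\frac{\kappa_\nu}{256n}\geqslant\frac{\kappa_\nu(r+1)}{512(N+1)}\geqslant\frac{\kappa_\nu\ln(\nu+1)}{512\ln8\cdot(N+1)}\geqslant\frac{\Gamma}{1100(N+1)}.$$

The dimension is $8^r(K+2T)$, which is polynomial in $m$ and $N$. □

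## Appendix D. The proof of Theorem 4

After $t$ iterations we have $\sum_in_i=t$. The Cauchy–Schwarz inequality gives $\sum_in_i^2/\kappa_i\geqslant t^2/\sum_i\kappa_i$. So the stopping condition holds as soon as $t\geqslant\frac2\varepsilon\sum_i\kappa_i$.

Suppose that the algorithm stops after $N$ iterations. At all times $W_{i,t}=n_i(n_i+1)$, so each iteration contributes at most $2$ to $\sum_{t,i}w_{i,t}^2/(2W_{i,t})$. If $f_{i_t}(x_t)-f_{i_t}(x_*)>\varepsilon$ held for all $t\leqslant N$, then Lemma 1 would give

$$\varepsilon\sum_i\frac{n_i(n_i+1)}{\kappa_i}<2N,$$

contrary to the stopping condition. Hence $f_{i_t}(x_t)-f_{i_t}(x_*)\leqslant\varepsilon$ for some $t$.

In problem (4) this step must be productive, since a nonproductive step has $f_{i_t}(x_t)>\varepsilon$ and $f_{i_t}(x_*)\leqslant0$. So some productive point satisfies $f_0(x_t)\leqslant f_*+\varepsilon$. Every productive point satisfies the constraints up to $\varepsilon$, which proves the claim.

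In problem (3), the same step gives $F(x_t)-F_*\leqslant f_{i_t}(x_t)-f_{i_t}(x_*)\leqslant\varepsilon$. □

## Appendix E. The proof of Theorem 5

We take a product of the classical resisting instances. Put $n_i=\lfloor\kappa_i/(9\varepsilon)\rfloor$. If $n_i=0$, let $f_i=-\varepsilon$ and $d_i=0$. Every other index receives its own block $z^i\in\mathbb R^{N+n_i+1}$, and $Q$ is the product of the balls $\|z^i\|_2^2\leqslant n_i$.

For orthonormal vectors $u_{i,1},\dots,u_{i,n_i}$, put

$$f_i(x)=2\varepsilon\left(\max_{1\leqslant s\leqslant n_i}\left\{\frac{n_i-s}{4n_i}-\langle u_{i,s},z^i\rangle\right\}+\frac{\|z^i\|_2^2}{4n_i}\right).$$

Relative to $\frac12\|z^i\|_2^2$, this functional satisfies (1) and (2) with $\mu=\varepsilon/n_i$ and $M=3\varepsilon$. Thus $M^2/\mu=9\varepsilon n_i\leqslant\kappa_i$, and rescaling the prox function gives the prescribed constants. The point with blocks $z^i=\sum_su_{i,s}$ shows that

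$$F_*\leqslant2\varepsilon\left(\frac14-1+\frac14\right)=-\varepsilon.$$

For $s\leqslant n_i$, the oracle fixes $u_{i,s}$ when a subgradient of $f_i$ is requested for the $s$th time. It chooses this vector orthogonal to the earlier vectors of block $i$ and to the $i$th blocks of all queries so far, including the current one. Vectors still unfixed at the end are chosen in the same way, with the output counted as a query. The dimension of the block permits these choices.

At any query, each piece whose vector is still unfixed equals its constant term. So all the values $f_i(x_t)$ are determined at the time of the query. At the $s$th subgradient request for $f_i$, the pieces with numbers greater than $s$ are strictly smaller than piece $s$. So the subgradient given by the earliest maximal piece is determined as well. The answers are therefore consistent with the final functionals.

Since $N<\sum_in_i$, some functional $f_i$ receives fewer than $n_i$ requests. Its last piece vanishes at the output $\widehat x$. Hence $F(\widehat x)\geqslant0\geqslant F_*+\varepsilon$. □
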